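# One Objective Suffices: A Short Convergence Proof for Many-Objective Multi-Solution Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a few models to serve many objectives requires deciding which objectives each model should follow. The MosT algorithm of Li et al. (2024) decides this by optimal transport, and then updates each model by reweighted multiple-gradient descent. Their main theorem is an $O(\nu/T)$ rate for $\nu$-smooth, possibly non-convex losses. Its proof follows the regularized transport cost of all models through successive optimal plans. We show that it is enough to follow one unweighted loss at one model. The proof takes a few lines and uses only that the transport weights lie in $[0,1]$. It bounds each model separately, improves the constant, and allows inexact plans and changing marginals. The same one-step inequality also handles the variant that discards unmatched objectives, and gives the linear rate for strongly convex losses.

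## 1 Introduction

Learning problems with many clients, tasks or domains have many losses, and a single model rarely does well on all of them. Multi-objective optimization (MOO) therefore looks for Pareto stationary points, where no direction improves every loss to first order. The multiple-gradient descent algorithm (MGDA) approaches such points by moving against the shortest convex combination of the gradients.

MosT (Li et al., 2024) extends MGDA to $m$ models and $n$ objectives. Each round computes a transport plan $\Gamma\in\mathbb R_+^{n\times m}$, and model $j$ then runs MGDA on the losses $\Gamma_{i,j}L_i$. Because the plan changes, so does the problem that each model faces. The original analysis handles this by summing over all objective–model pairs, comparing consecutive plans through their optimality, and carrying the regularizer through a telescoping sum.

This raises a question: *which properties of the transport step does the convergence theorem need?* We find that it needs only the boundedness of the weights. One MGDA step along $d$ guarantees

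$$
\Gamma_{i,j}\cdot(\text{decrease of }L_i)\ \ge\ \tfrac{\eta}{2}\|d\|^2 .
$$

No weight appears on the right, so we may raise the weight on the left to $1$. The changing plan then disappears, and the decreases of $L_i$ telescope. Table 1 lists what this removes.

**Table 1.** The two proofs of the $O(\nu/T)$ theorem.

| | Li et al. (2024) | This paper |
|---|---|---|
| Quantity followed | regularized transport cost of all models | one loss at one model |
| Plans | exact minimizers, fixed marginals | any entries in $[0,1]$ |
| Regularizer | carried through the sum | absent |
| Several inner steps | separate case | same sum |
| Smooth objectives needed | all | one |
| Conclusion | average over models | every model |

## 2 Related Work

**Single-Solution MOO.** The min-norm direction and its descent property are due to Mukai (1980), Fliege and Svaiter (2000) and Désidéri (2012). Fliege, Vaz and Vicente (2019) obtain the non-convex rate for unweighted MGDA by telescoping one objective that is bounded below. Theirs is the closest argument to ours, and we borrow that device. Our strongly convex proof uses the standard distance recursion, which appears in their paper, in Zeng, Dai and Huang (2019), in Tanabe, Fukuda and Yamashita (2023), and in Li et al. (2024).

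**Rescaled Gradients.** Chen, Tang and Yang (2023) rescale each gradient by an iteration-dependent factor from a compact positive interval. Hu, Ho and Yu (2026) derive rates for many aggregation rules from the alignment of the direction with the gradient of a fixed surrogate. In their language, we observe that any one loss is a surrogate for MosT, whatever the plans are. Our contribution is this removal of transport from the analysis. The descent technique is classical, and we prove what we need of it.

**Multi-Solution MOO.** The only earlier proof of the MosT rate that we know is that of Li et al. (2024, Appendix B.2). Ding et al. (2024, Theorem 4.6) prove a related rate for a generalized Lloyd algorithm, which alternates optimal assignment with gradient steps. Both bounds are expressed through the cost of an optimal assignment. We need that cost as a potential only for the variant in Section 3.2.

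## 3 MosT: Many-Objective Multi-Solution Transport

Let $L_1,\dots,L_n:\mathbb R^p\to\mathbb R$ be differentiable, and write $L_i^*=\inf L_i$. A loss $L$ is *$\nu$-smooth* if its gradient is $\nu$-Lipschitz. We use only the consequence

$$
L(y)\le L(x)+\nabla L(x)^\top(y-x)+\tfrac{\nu}{2}\|y-x\|^2. \tag{1}
$$

Given probability vectors $\alpha\in\Delta^n$, $\beta\in\Delta^m$ and a constant $\tau\ge0$, define the feasible plans and their cost at $\theta=(\theta_1,\dots,\theta_m)$ by

$$
\Omega=\{\Gamma\in\mathbb R_+^{n\times m}:\Gamma\mathbf 1_m=\alpha,\ \Gamma^\top\mathbf 1_n=\beta\},
\qquad
F(\Gamma,\theta)=\sum_{i,j}\Gamma_{i,j}L_i(\theta_j)-\tau\sum_i\max_j\Gamma_{i,j}.
$$

Let $V(\theta)=\min_{\Gamma\in\Omega}F(\Gamma,\theta)$ be the optimal cost.

### 3.1 Algorithm for MosT

**Algorithm 1** (Li et al., 2024). Start from $\theta^1$. For $t=1,\dots,T$:

1. Choose $\Gamma^t\in\Omega$ minimizing $F(\cdot,\theta^t)$.
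2. For each $j\in[m]$, put $\theta_j^{t,1}=\theta_j^t$. For $k=1,\dots,K$, let $-d_j^{t,k}$ be the point of least norm in
$$
\operatorname{conv}\{\Gamma^t_{i,j}\nabla L_i(\theta_j^{t,k}):i\in[n]\}, \tag{2}
$$
and put $\theta_j^{t,k+1}=\theta_j^{t,k}+\eta d_j^{t,k}$.
3. Put $\theta_j^{t+1}=\theta_j^{t,K+1}$ and $d_j^t=d_j^{t,K}$.

The sign of $d$ follows the primal direction problem and the appendix of Li et al. The dual formula in their main text omits the minus sign.

### 3.2 Extension to Matched Objectives Only

Li et al. state and prove their main theorem with all $i\in[n]$ in (2). Under this rule, a zero in column $j$ puts the origin in the hull, and model $j$ stays still for that round. Exact plans are typically sparse, and their implementation uses this sparsity to reduce the number of objectives in MGDA.

We therefore also treat the *support variant*, which replaces $[n]$ in (2) by

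$$
S_j^t=\{i:\Gamma^t_{i,j}>0\},
$$

with $d_j^{t,k}=0$ if this set is empty. The two rules agree for strictly positive plans, such as those produced by finitely many Sinkhorn iterations with positive marginals (Cuturi, 2013).

## 4 Properties of MosT

### 4.1 Convergence

The following statement contains Theorem 1 of Li et al. (2024).

**Theorem 1 (Convex and Non-Convex).** *Suppose that some objective $L_i$ is $\nu$-smooth and that $0<\eta\le1/\nu$. Run Algorithm 1, allowing Step 1 to return any matrices $\Gamma^t\in[0,1]^{n\times m}$. Let $a$ be an upper bound on their entries in row $i$. Then, for all $T,K\ge1$ and every model $j$,*

$$
\sum_{t\in[T]}\sum_{k\in[K]}\|d_j^{t,k}\|^2\le\frac{2a}{\eta}\Big(L_i(\theta_j^1)-L_i(\theta_j^{T+1})\Big). \tag{3}
$$

*In particular, if the plans lie in $\Omega$, $\eta=\frac1{2\nu}$ and $L_i^*>-\infty$, then*

$$
\frac1T\sum_{t\in[T]}\sum_{j\in[m]}\beta_j\|d_j^t\|^2\le\frac{4\nu\alpha_i}{T}\sum_{j\in[m]}\beta_j\big(L_i(\theta_j^1)-L_i^*\big)=O\!\left(\frac{\nu}{T}\right). \tag{4}
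$$

The complete proof consists of Lemma 1 in Appendix A and one summation in Appendix B.2. Its key step is that every update $x^+=x+\eta d$ of model $j$ satisfies

$$
\tfrac{\eta}{2}\|d\|^2\ \le\ \Gamma^t_{i,j}\big(L_i(x)-L_i(x^+)\big)\ \le\ a\big(L_i(x)-L_i(x^+)\big).
$$

Since $a=1$ is always allowed, (3) also covers approximate transport solvers and the curriculum of Li et al., which changes $\alpha$ and $\beta$ during training. Their comparison of consecutive optimal plans does not apply in either situation.

**The hidden constant.** A lower bound on the losses is implicit in the original $O(\nu/T)$ statement. For $n=m=1$ and $L_1(x)=x$, every direction has norm $1$. Without a lower bound, what the original proof establishes at $\eta=\frac1{2\nu}$ is

$$
\sum_{t,j}\beta_j\|d_j^t\|^2\le C:=8\nu\big(V(\theta^1)-V(\theta^{T+1})\big).
$$

This too follows from (3). Under their hypotheses, (3) holds for every pair $(i,j)$ with $a=\|\alpha\|_\infty$. Multiplying by $\Gamma^1_{i,j}$ and summing gives

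$$
\sum_{t,k,j}\beta_j\|d_j^{t,k}\|^2\le4\nu\|\alpha\|_\infty\big(F(\Gamma^1,\theta^1)-F(\Gamma^1,\theta^{T+1})\big)\le\tfrac12\|\alpha\|_\infty\,C .
$$

For uniform $\alpha$, this improves their constant by a factor of $2n$.

### 4.2 Convergence on Matched Objectives

In the support variant, a loss can rise at a model while the two are unmatched, so arbitrary plans no longer suffice. Appendix B.2 gives an example. With optimal plans the rate is unchanged.

**Proposition 1 (Support Variant).** *Suppose that every $L_i$ is $\nu$-smooth and that $0<\eta\le1/\nu$. The support variant with optimal plans satisfies*

$$
\sum_{t\in[T]}\sum_{k\in[K]}\sum_{j\in[m]}\beta_j\|d_j^{t,k}\|^2\le\frac{2\|\alpha\|_\infty}{\eta}\big(V(\theta^1)-V(\theta^{T+1})\big).
$$

*If the losses are bounded below and $\eta=\frac1{2\nu}$, the left side of (4) is again $O(\nu/T)$.*

For this proposition we keep the potential of Li et al. Lemma 1 reduces their argument to two displays.

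**Strongly-convex cases.** Li et al. also prove linear convergence once the matching has stabilized. Theorem 2 in Appendix B.1 derives the same rate from Lemma 1.

## 5 Conclusion

We have shown that the main convergence theorem for MosT follows from the descent of a single loss, with no use of transport optimality, marginal constraints or the regularizer. The theorem therefore cannot distinguish a good matching from a bad one. The choice of plans starts to matter for convergence when unmatched objectives are removed from the min-norm problem.

## References

- Chen, J., Tang, L., and Yang, X. A Barzilai-Borwein descent method for multiobjective optimization problems. *European Journal of Operational Research*, 2023. arXiv:2204.08616.
- Cuturi, M. Sinkhorn distances: Lightspeed computation of optimal transport. *NeurIPS*, 2013.
- Désidéri, J.-A. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 350:313–318, 2012.
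- Ding, L., Chen, Z., Wang, X., and Yin, W. Efficient algorithms for sum-of-minimum optimization. arXiv:2402.07070, 2024.
- Fliege, J. and Svaiter, B. F. Steepest descent methods for multicriteria optimization. *Mathematical Methods of Operations Research*, 51:479–494, 2000.
- Fliege, J., Vaz, A. I. F., and Vicente, L. N. Complexity of gradient descent for multiobjective optimization. *Optimization Methods and Software*, 34:949–959, 2019.
- Hu, Z., Ho, K., and Yu, Y. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
- Li, Z., Li, T., Smith, V., Bilmes, J., and Zhou, T. Many-objective multi-solution transport. arXiv:2403.04099, 2024. Conference version in *ICLR*, 2025. Our comparisons and numbering refer to the arXiv version.
- Mukai, H. Algorithms for multicriterion optimization. *IEEE Transactions on Automatic Control*, 25:177–186, 1980.
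- Tanabe, H., Fukuda, E. H., and Yamashita, N. Convergence rates analysis of a multiobjective proximal gradient method. *Optimization Letters*, 2023. arXiv:2010.08217.
- Zeng, L., Dai, Y., and Huang, Y. Convergence rate of gradient descent method for multi-objective optimization. *Journal of Computational Mathematics*, 37:689–703, 2019.

## Appendix A Background on MGDA

**Lemma 1 (One Weighted Step).** *Let $A\subseteq[n]$ be nonempty, let $\gamma_l\in[0,1]$ for $l\in A$, and let $-d$ be the point of least norm in $\operatorname{conv}\{\gamma_l\nabla L_l(x):l\in A\}$. Put $x^+=x+\eta d$, where $0<\eta\le1/\nu$. If $i\in A$ and $L_i$ is $\nu$-smooth, then*

$$
\tfrac{\eta}{2}\|d\|^2\le a\big(L_i(x)-L_i(x^+)\big)\qquad\text{for every }a\ge\gamma_i .
$$

*Proof.* Put $g=\gamma_i\nabla L_i(x)$. The segment from $-d$ to $g$ lies in the hull, so $\|-d+r(g+d)\|^2$ is minimized over $r\in[0,1]$ at $r=0$. Its derivative there is nonnegative, which says that $-g^\top d\ge\|d\|^2$. By (1) and $\gamma_i\nu\eta\le1$,

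$$
\gamma_i\big(L_i(x)-L_i(x^+)\big)\ \ge\ -\eta\,g^\top d-\frac{\gamma_i\nu\eta^2}{2}\|d\|^2\ \ge\ \frac{\eta}{2}\|d\|^2 .
$$

If $d\ne0$, this forces $L_i(x)-L_i(x^+)>0$, so $\gamma_i$ may be raised to $a$. If $d=0$, both sides of the claim vanish. ∎

## Appendix B Convergence Proofs

### B.1 Strongly-Convex Cases

A point is *Pareto optimal* for a set $S$ of objectives if no point lowers one of them without raising another. It is *Pareto stationary* for $S$ if the origin lies in the convex hull of their gradients. For smooth losses, optimality implies stationarity: otherwise Lemma 1 with unit weights would lower every loss in $S$.

The strongly convex theorem of Li et al. concerns the objectives matched to a model, so we state it for the support variant. This includes Algorithm 1 when the column is strictly positive. Fix a model $j$ with $\beta_j>0$.

**Assumption 1.** Every $L_i$ is $\nu$-smooth and $\mu$-strongly convex, with $\mu>0$.

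**Assumption 2.** There are $s$ and $\epsilon>0$ such that, for all $t\ge s$, we have $S_j^t\subseteq S_j^{t+1}$ and $\Gamma^t_{i,j}\ge\epsilon$ for every $i\in S_j^t$.

Li et al. interpret their stability assumption as a pattern of nonzero entries that stays fixed from round $s$ and is bounded below by $\epsilon$. That is the case $S=S_j^s$ of the following theorem.

**Theorem 2 (Strongly-Convex).** *Let Assumptions 1 and 2 hold, let $0<\eta\le1/\nu$, and put $S=\bigcup_{t\ge s}S_j^t$. There is a point $\theta_j^*$, Pareto optimal for $S$, such that for all $T\ge1$,*

$$
\|\theta_j^{s+T}-\theta_j^*\|^2\le(1-\mu\eta\epsilon)^{TK}\,\|\theta_j^s-\theta_j^*\|^2 .
$$

*Proof.* List the inner iterates of model $j$ from round $s$ onward as $x_0=\theta_j^s$ and $x_{r+1}=x_r+\eta d_r$. Let $A_r$ be the support and $\gamma_{r,i}$ the weights used at step $r$. The set

$$
Z_r=\{z:\ L_i(z)\le L_i(x_{r+1})\text{ for all }i\in A_r\}
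$$

contains $x_{r+1}$ and is compact by strong convexity. Lemma 1 and $A_r\subseteq A_{r+1}$ give $Z_{r+1}\subseteq Z_r$. Hence $Z=\bigcap_rZ_r$ is nonempty and compact.

Let $\theta_j^*$ minimize $\sum_{i\in S}L_i$ over $Z$. A point dominating it on $S$ would lie in $Z$ and have a smaller sum, so $\theta_j^*$ is Pareto optimal for $S$.

Put $u_r=x_r-\theta_j^*$. For $i\in A_r$, strong convexity, the inclusion $\theta_j^*\in Z_r$ and Lemma 1 give

$$
\gamma_{r,i}\nabla L_i(x_r)^\top u_r\ \ge\ \gamma_{r,i}\big(L_i(x_r)-L_i(\theta_j^*)\big)+\frac{\mu\epsilon}{2}\|u_r\|^2\ \ge\ \frac{\eta}{2}\|d_r\|^2+\frac{\mu\epsilon}{2}\|u_r\|^2 .
$$

Since $-d_r$ is a convex combination of the vectors $\gamma_{r,i}\nabla L_i(x_r)$, the same lower bound holds for $-d_r^\top u_r$. Therefore

$$
\|u_{r+1}\|^2=\|u_r\|^2+2\eta\,d_r^\top u_r+\eta^2\|d_r\|^2\le(1-\mu\eta\epsilon)\|u_r\|^2 .
$$

Applying this $TK$ times proves the theorem, because $x_{TK}=\theta_j^{s+T}$. ∎

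### B.2 Non-Convex and Smooth Cases

*Proof of Theorem 1.* Lemma 1 with $A=[n]$ gives, at every step of model $j$,

$$
\tfrac{\eta}{2}\|d_j^{t,k}\|^2\le a\big(L_i(\theta_j^{t,k})-L_i(\theta_j^{t,k+1})\big).
$$

Since $\theta_j^{t,K+1}=\theta_j^{t+1,1}$, the sum over $t$ and $k$ telescopes to (3).

For plans in $\Omega$, row $i$ sums to $\alpha_i$, so we may take $a=\alpha_i$. To obtain (4), keep the terms with $k=K$, use $L_i(\theta_j^{T+1})\ge L_i^*$, multiply by $\beta_j/T$, and sum over $j$. ∎

*Proof of Proposition 1.* Put $a=\|\alpha\|_\infty$. Whenever $\Gamma^t_{i,j}>0$, Lemma 1 with $A=S_j^t$, summed over round $t$, gives

$$
\tfrac{\eta}{2}\sum_k\|d_j^{t,k}\|^2\le a\big(L_i(\theta_j^t)-L_i(\theta_j^{t+1})\big).
$$

Multiply by $\Gamma^t_{i,j}$ and sum over these pairs. As $\Gamma^t$ is optimal at $\theta^t$,

$$
\tfrac{\eta}{2}\sum_{j,k}\beta_j\|d_j^{t,k}\|^2\le a\big(F(\Gamma^t,\theta^t)-F(\Gamma^t,\theta^{t+1})\big)\le a\big(V(\theta^t)-V(\theta^{t+1})\big).
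$$

Summing over $t$ proves the bound. The rate follows from $V\ge\sum_i\alpha_iL_i^*-\tau$. ∎

**Example (arbitrary plans fail in the support variant).** Take $n=m=2$, uniform marginals, $K=1$, $\eta=\frac12$, and the $1$-smooth losses $L_1(x)=\frac12(x-1)^2$ and $L_2(x)=\frac12(x+1)^2$. Start from $\theta^1=(-\frac17,\frac17)$ and alternate the feasible plans

$$
\tfrac12\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad \tfrac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

A model matched to $L_1$ moves by $x\mapsto\frac34x+\frac14$, and a model matched to $L_2$ moves by $x\mapsto\frac34x-\frac14$. The two models exchange positions in every round, and $|d_j^t|=\frac47$ for all $j$ and $t$.
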